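\documentclass[english]{amsart}
\usepackage{babel,amsmath,amsthm,amssymb,esint}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ep}{\epsilon}
\newcommand{\eff}{\nu_{\mathrm{eff}}}
\DeclareMathOperator*{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\card}{card}

\title[Tug-of-war type operators with rough sources]{Tug-of-war type operators on random data clouds: rough sources and exponents below two}
\author{Claude}
\date{Autonomous unpublished manuscript}

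\begin{document}

\begin{abstract}
We prove a continuum limit for the tug-of-war type operator with step size $\ep$ on a random data cloud, allowing discontinuous, oscillating and noisy sources. Han and Liu assumed that $p\ge2$ and that the sources are asymptotically equicontinuous. We only require their oscillation at scale $\ep^{3/2}$ to vanish in the mean, and we show that this scale is optimal. Bounded independent noise enters the limit equation through a combination of its mean and its midrange. The theorem also holds for $p$ slightly below $2$, where the operator is not monotone.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
The subject of this paper is the dynamic programming equation
\begin{equation}\label{gradpp}
u(x)=\frac{\alpha}{2}\Big(\max_{\Nb(x)}u+\min_{\Nb(x)}u\Big)+\frac{\beta}{\card\Nb(x)}\sum_{y\in\Nb(x)}u(y)-\ep^2f(x)
\end{equation}
on a random sample $\X\subset\R^N$, where $\Nb(x)=\X\cap B_\ep(x)$, $\alpha=\frac{p-2}{N+p}$ and $\beta=\frac{N+2}{N+p}$. Equations of this kind are used in graph-based learning, where $f$ is part of the data and need not be continuous. We ask how irregular $f$ may be, and whether $\alpha$ may be negative, if the solutions are to have a continuum limit.

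The link between tug-of-war games and the $p$-Laplacian was found in \cite{PSSW,PS}. Manfredi, Parviainen and Rossi proved the asymptotic mean value formula behind \eqref{gradpp} for all $p>1$ \cite{MPR10}, and the convergence of the corresponding Euclidean scheme for $p\ge2$ \cite{MPR12}. Running payoffs are treated in \cite{Ruo}. For $p<2$ the coefficient $\alpha$ is negative, so there is no game, and the theory of monotone schemes \cite{BS,dTRR} does not apply. The convergence results known to us in that range use different, monotone operators; see \cite{PS,HR,Har,AP}. Other approaches to non-monotone schemes can be found in \cite{War,BC}.

On random graphs, Calder \cite{Cal} obtained the continuum limit of a smoothly weighted variant of \eqref{gradpp} with finitely many labels, $p>N$ and $f=0$. Arroyo, Blanc and Parviainen \cite{ABP} developed a Krylov--Safonov theory on data clouds and deduced convergence for \eqref{gradpp} with $f=0$. The closest work is that of Han and Liu \cite{HL}, whose main theorem covers $p\ge2$ and bounded, asymptotically equicontinuous sources.

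We replace equicontinuity by a condition at the single scale $\ep^{3/2}$, which is much shorter than one step. This scale appears because a player loses only $O(\ep^2)$, the size of one running payoff, by moving anywhere in a cap of width $\ep^{3/2}$. The players can therefore exploit faster oscillations of the source, while slower ones are averaged. We also extend the theorem to an interval of exponents below $2$.

\subsection{Notation and main result}
Let $\Omega\subset\R^N$ be a bounded domain with an exterior ball at each boundary point, and let $\phi>0$ be a Lipschitz probability density on $\overline\Omega$. Let $n_k$ be strictly increasing, let $\ep_k\to0$, and assume
\begin{equation}\label{sampling}
\frac{n_k\ep_k^{d}}{\log n_k}\to\infty,\qquad d=\max\Big\{N+2,\frac{3N+1}{2}\Big\}.
\end{equation}
The cloud $\X_k$ consists of $n_k$ independent points with density $\phi$. Put
\[
\Oo_k=\{x\in\X_k:\dist(x,\partial\Omega)\le\ep_k\},\qquad \I_k=\X_k\setminus\Oo_k,
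\]
and let $T_k:\overline\Omega\to\X_k$ be a measurable nearest point map.

Each vertex carries a noise value $\nu_k(x)$. These values are independent of each other and of the cloud, and have a fixed compactly supported law. The case $\nu_k\equiv0$ is allowed. We write $\bar\nu$ for the mean of the law and $\nu_-,\nu_+$ for the least and greatest points of its support, and we set
\[
\eff=\beta\bar\nu+\alpha\,\frac{\nu_-+\nu_+}{2}.
\]

For $x\in\I_k$, let $Au(x)$ be the mean of $u$ over $\Nb(x)=\X_k\cap B_{\ep_k}(x)$, and let $Su(x)=\frac12(\max_{\Nb(x)}u+\min_{\Nb(x)}u)$. The tug-of-war type operator is
\[
\LL^k=\alpha\LL^k_\infty+\beta\LL^k_2,\qquad \LL^k_\infty u=\frac{Su-u}{\ep_k^2},\qquad \LL^k_2u=\frac{Au-u}{\ep_k^2}.
\]
With $\Delta_\infty u=|\nabla u|^{-2}D^2u\nabla u\cdot\nabla u$ and $\Delta_p^{\mathrm N}=\Delta+(p-2)\Delta_\infty$, the limit operator is
\[
\F u=\frac{\operatorname{div}(\phi^2|\nabla u|^{p-2}\nabla u)}{2(N+p)\,\phi^{2}|\nabla u|^{p-2}}=\frac{\Delta_p^{\mathrm N}u+2\nabla\log\phi\cdot\nabla u}{2(N+p)}.
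\]
The factor $\frac1{2(N+p)}$, computed in Section \ref{seccons}, corrects the factor $\frac{N+p}{N+2}$ printed in \cite{HL}.

\begin{theorem}\label{main}
There is $p_N\in(1,2)$, depending only on $N$, with the following property. Let $p_N<p<\infty$ and assume \eqref{sampling}. With probability $1$, the statements below hold for every $g\in C(\overline\Omega)$ and every uniformly bounded sequence $f_k:\X_k\to\R$.

(a) For large $k$ the problem
\begin{equation}\label{dpp}
\LL^ku_k=f_k+\nu_k\ \text{ in }\I_k,\qquad u_k=g\ \text{ in }\Oo_k
\end{equation}
has a unique solution. Every subsequence of $u_k\circ T_k$ has a further subsequence converging uniformly on $\overline\Omega$ to a continuous function that equals $g$ on $\partial\Omega$.

(b) Suppose that
\begin{equation}\label{osc}
\int_\Omega\ \osc_{\X_k\cap B_{\ep_k^{3/2}}(x)}f_k\ dx\to0.
\end{equation}
If, along a subsequence, $u_k\circ T_k\to u$ uniformly and $f_k\circ T_k\rightharpoonup f$ weakly-$*$ in $L^\infty(\Omega)$, then $u$ is a viscosity solution (Definition \ref{visc}) of
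\begin{equation}\label{model}
\F u=f+\eff\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega.
\end{equation}

(c) If $N\ge2$ and $p\ne2$, then (b) is false in general when the radius $\ep_k^{3/2}$ is replaced by any $r_k=o(\ep_k^{3/2})$, even if the integral in \eqref{osc} is replaced by a supremum.
\end{theorem}

Subsequences as in (b) always exist. The theorem contains \cite[Theorem 1.2]{HL}, with the corrected constant, and extends it in four ways.
\begin{itemize}
\item Condition \eqref{osc} admits every bounded, almost everywhere continuous source. It also admits oscillations of order one at any wavelength much larger than $\ep_k^{3/2}$.
\item Noise is allowed. For $p\ne2$, centered noise changes the limit equation unless $\nu_-=-\nu_+$.
\item The range $p\ge2$ is enlarged to $p>p_N$.
\item The sampling exponent $3N+4+(N+2)a$, $a>0$, of \cite{ABP,HL} is lowered to $d$. The hypothesis of \cite{HL} implies \eqref{sampling} along a subsequence.
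\end{itemize}
We define $p_N$ as the exponent for which $\alpha=-\alpha_N$, where
\[
\alpha_N=\min\Big\{\frac1{400H},\frac{c_N}4\Big\},\quad H=(2\cdot12^N)^3,\quad c_N=\inf_{\zeta\ne0}\frac{\fint_{B_1}(1-\cos\zeta\cdot z)\,dz}{\min\{|\zeta|^2,1\}}>0 .
\]
This $p_N$ is very close to $2$, and we do not know whether the theorem holds for all $p>1$. We do not claim that \eqref{sampling} is optimal.

In Section \ref{seccons} we prove consistency and correct a smooth test function into an exact solution with the given rough source. This is a version of the perturbed test function method of Evans \cite{Eva}. In Section \ref{secproof} we find a substitute for monotonicity, in the spirit of invariant cone arguments for perturbations of positive operators. We combine it with barriers, half-relaxed limits \cite{BS} and the doubling method of Ishii and Lions \cite{IL}, whose counterpart for games is due to Luiro and Parviainen \cite{LP}.

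\section{Consistency}\label{seccons}
Consistency on smooth functions is studied in \cite{Cal,HL}. As in those papers, we treat $\LL_2^k$ and $\LL^k_\infty$ separately, but we must also account for the noise and locate the nearly optimal moves.

From now on we work on the event of Lemma \ref{vc} below, take $k$ large, and often omit it from the notation. We put $\ell=\ep^{3/2}$. Terms $o(1)$ tend to zero as $k\to\infty$, uniformly over the vertices. For $\dist(x,\partial\Omega)>\ep$ define
\[
b_k(x)=\frac{N+2}{2\phi(x)}\fint_{B_1}(1-|z|^2)\nabla\phi(x+\ep z)\,dz,\qquad \F_k\varphi=\frac{\Delta_p^{\mathrm N}\varphi+2b_k\cdot\nabla\varphi}{2(N+p)}.
\]
Then $|b_k|+\ep|\nabla b_k|\le C$, and $b_k\to\nabla\log\phi$ almost everywhere.

\begin{lemma}\label{cons}
Let $x\in\I$, $q\in\R^N\setminus\{0\}$, $e=q/|q|$, and
\[
\varphi(x+\ep z)=\varphi(x)+\ep q\cdot z+\ep^2Q(z)\qquad(|z|\le1),
\]
where $Q$ is $\Lambda$-Lipschitz. For $\theta\in\{0,1\}$ put $\varphi^\theta=\varphi-\theta\ep^2\nu_k$. Then, uniformly in $x,q,Q$,
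\begin{align*}
\LL\varphi^\theta(x)={}&\frac\alpha2\big(Q(e)+Q(-e)\big)+\beta\fint_{B_1}Q+\frac{b_k(x)\cdot q}{N+p}+\theta\big(\nu_k(x)-\eff\big)\\
&+o(1)(|q|+\Lambda+\theta)+O(\ep\Lambda^2/|q|).
\end{align*}
If $y\in\Nb(x)$ and $\varphi^\theta(y)\ge\max_{\Nb(x)}\varphi^\theta-K\ep^2$, then
\begin{equation}\label{loc}
|y-x-\ep e|^2\le C\ell^2\big(1+(1+K+\Lambda)/|q|\big).
\end{equation}
The same holds for near minimizers, with $-e$ in place of $e$.
\end{lemma}

In particular, $\LL\varphi=\F_k\varphi+o(1)$ if $\varphi$ is a fixed smooth function without critical points in $\overline\Omega$.

\subsection{Consistency of $\LL^k_2$}
Let $\mu_k$ be the empirical law of the pairs $(x,\nu_k(x))$, $x\in\X$, let $\mu$ be their true law, and put $\vartheta=n^{-1}\log n=o(\ep^d)$. We call a subset of $\R^N$ \emph{simple} if it is an intersection of at most $2N+1$ balls and half-spaces.

\begin{lemma}\label{vc}
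With probability $1$, for all large $k$, all simple $E$ and all intervals $J$,
\[
|\mu_k(E\times J)-\mu(E\times J)|\le C\big(\sqrt{\vartheta\,\mu(E\times J)}+\vartheta\big).
\]
\end{lemma}
\begin{proof}
These product sets form a class of finite Vapnik--Chervonenkis dimension. On such a class, the relative deviation inequalities \cite[Theorem 5.1]{BBL} give $|\mu_k-\mu|\le C(\vartheta\max\{\mu,\mu_k\})^{1/2}$ with probability at least $1-n^{-2}$. This implies the stated bound. Since $n_k\ge k$, the Borel--Cantelli lemma applies.
\end{proof}

Let $\mathfrak m_k=n^{-1}\sum_{x\in\X}\phi(x)^{-1}\delta_x$. For simple sets $E\subset\Omega$ we obtain
\begin{equation}\label{equi}
\mathfrak m_k(E)=(1+o(1))|E|\qquad\text{if }\operatorname{diam}E\to0\text{ and }|E|/\vartheta\to\infty.
\end{equation}
This applies to balls and cubes whose size is a fixed multiple of $\ep$ or of $\ell$.

On simple subsets of $B_\ep(x)$ the error in Lemma \ref{vc} is $o(\ep^{N+1})$. We apply this to the sets $B_\ep(x)\cap\{\pm(y-x)_i>t\}$ and integrate over $0<t<\ep$. An integration by parts then gives
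\[
\frac1n\sum_{y\in\Nb(x)}(y-x)=\int_{B_\ep}z\,\phi(x+z)\,dz+o(\ep^{N+2})=\ep^2|B_\ep|\Big(\frac{\phi(x)b_k(x)}{N+2}+o(1)\Big).
\]
In the same way, the sets $B_\ep(x)\times(t,\infty)$ give
\begin{equation}\label{mean}
A\nu_k=\bar\nu+o(1).
\end{equation}
Cutting $B_1$ by a fine cubical grid shows that the mean of $Q((y-x)/\ep)$ over $\Nb(x)$ is $\fint_{B_1}Q+o(1)\Lambda$. Hence
\begin{equation}\label{l2}
\LL_2^k\varphi^\theta(x)=\frac{b_k(x)\cdot q}{N+2}+\fint_{B_1}Q+\theta(\nu_k(x)-\bar\nu)+o(1)(|q|+\Lambda+\theta).
\end{equation}

\subsection{Consistency of $\LL^k_\infty$}
Fix $\tau\in(0,1)$. The cap $\{y\in B_\ep(x):e\cdot(y-x)>\ep-\tau\ep^2\}$ contains a box with one side $\tau\ep^2/2$ and $N-1$ sides $c\sqrt\tau\,\ell$. The volume of this box is $c(\tau)\ep^{(3N+1)/2}\gg\vartheta$. By Lemma \ref{vc}, for large $k$,
\begin{equation}\label{cap}
\text{each cap has a vertex with }\nu_k<\nu_-+\tau\text{ and one with }\nu_k>\nu_+-\tau.
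\end{equation}

\begin{proof}[Proof of Lemma \ref{cons}]
For $y=x+\ep z\in\Nb(x)$ set
\[
Y(y)=\frac{\varphi^\theta(y)-\varphi(x)}{\ep^2}-\frac{|q|}\ep=-\frac{|q|}{\ep}(1-e\cdot z)+Q(z)-\theta\nu_k(y).
\]
Since $1-e\cdot z\ge|z-e|^2/2$,
\begin{equation}\label{upper}
Y(y)-Q(e)+\theta\nu_-\le\Lambda|z-e|-\frac{|q|}{2\ep}|z-e|^2\le\frac{\ep\Lambda^2}{2|q|}.
\end{equation}
On the other hand, \eqref{cap} gives $\max Y\ge Q(e)-\theta\nu_--o(1)(|q|+\Lambda+\theta)$. Together with the first inequality in \eqref{upper}, this proves \eqref{loc}. The minimum is handled in the same way, with $-e$ and $\nu_+$. Thus, up to the stated errors,
\[
\LL^k_\infty\varphi^\theta(x)=\tfrac12\big(Q(e)+Q(-e)\big)+\theta\big(\nu_k(x)-\tfrac12(\nu_-+\nu_+)\big).
\]
We combine this with \eqref{l2}, using $\beta/(N+2)=1/(N+p)$.
\end{proof}

\subsection{Consistency with a rough source}
The next lemma is the only place where \eqref{osc} is used.

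\begin{lemma}\label{corr}
Assume \eqref{osc} and $f_k\circ T_k\rightharpoonup f$. Let $x_0\in\Omega$, $C_1>0$, and let $\xi$ be a quadratic polynomial with $\nabla\xi(x_0)\ne0$. There is a constant $C$ such that the following holds for small $\eta>0$ and $0<r<r_0(\eta)$. If $h\in C(\overline B_r(x_0))$, $|h|\le C_1$ and
\begin{equation}\label{close}
\fint_{B_r(x_0)}|\F\xi+h-f-\eff|^{2N}\le\eta^{2N},
\end{equation}
then for large $k$ there are functions $\xi_k:\X\to\R$ with
\[
\LL\xi_k=f_k+\nu_k-h\ \text{ in }\X\cap B_r(x_0),\qquad \limsup_{k\to\infty}\max_{\X\cap B_r(x_0)}|\xi_k-\xi|\le C\eta r^2 .
\]
\end{lemma}

\begin{proof}
Let $x_0=0$ and $e_0=\nabla\xi(0)/|\nabla\xi(0)|$. Constants $C$ do not depend on $\eta,r,k$, and constants $C_\eta$ do not depend on $r,k$. Functions on $\X\cap B_r$ are extended by zero to $\X$.

\emph{Step 1: the ansatz.} Fix $\gamma>0$ with $\kappa:=|\alpha|\mathrm e^\gamma<1$. For a function $v$ on $\X$ or on $\R^N$ define
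\[
v^*(x)=\sup_y\mathrm e^{-\gamma|x-y|/\ep}|v(y)|\quad(x\in\R^N),\qquad\|v\|_*=r^{-1/2}\|v^*\|_{L^{2N}(\R^N)} .
\]
We have $v^*(y)\le\mathrm e^{\gamma|x-y|/\ep}v^*(x)$. Consequently
\begin{equation}\label{norm}
\sup v^*\le C(r/\ep)^{1/2}\|v\|_*,\qquad\big\|\max\nolimits_{\Nb(\cdot)}|v|\big\|_*\le\mathrm e^\gamma\|v\|_* .
\end{equation}
The function
\[
G=\F_k\xi+h-f_k-\eff\quad\text{on }\X\cap B_r
\]
is uniformly bounded, so $\|G\|_*\le C_0$ with $C_0>0$ independent of $\eta,r,k$. Let $\mathcal K$ be the compact convex set of all $v:\X\cap B_r\to\R$ with $\|v\|_*\le R:=2C_0/(1-\kappa)$. The estimates below are uniform over $\mathcal K$.

Choose $\chi\in C_c^\infty(B_1)$ with $0\le\chi\le|B_1|^{-1}$ and $\int\chi\ge1-\eta$. For $v\in\mathcal K$ put
\[
V(x)=\ep^{-N}\int\chi\Big(\frac{x-y}\ep\Big)v(y)\,d\mathfrak m_k(y).
\]
By \eqref{equi}, $|V|\le Cv^*$ and $\ep^j|D^jV|\le C_{\eta,j}v^*$ in $\R^N$, and
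\begin{equation}\label{AV}
|Av(x)-V(x)|\le(\eta+o(1))\max\nolimits_{\Nb(x)}|v|\qquad(x\in\X\cap B_r).
\end{equation}
The linear operator
\[
L_0w(x)=\ep^{-2}\Big(\frac\alpha2\big(w(x+\ep e_0)+w(x-\ep e_0)\big)+\beta\fint_{B_\ep(x)}w-w(x)\Big)
\]
has symbol $-\ep^{-2}\sigma(\ep\zeta)$, where
\[
\sigma(\zeta)=\alpha(1-\cos\zeta\cdot e_0)+\beta\fint_{B_1}(1-\cos\zeta\cdot z)\,dz\ge c\min\{|\zeta|^2,1\}.
\]
Here we used $\alpha\ge-c_N/4$. The smooth function
\[
w(x)=\frac{\beta\ep^2}{(2\pi)^N}\int\frac{\mathrm e^{i\zeta\cdot x}-1-i\zeta\cdot x}{\sigma(\ep\zeta)}\,\widehat V(\zeta)\,d\zeta
\]
satisfies $L_0w=-\beta V$, $w(0)=0$ and $\nabla w(0)=0$. We look for $\xi_k$ in the form
\[
\xi_k=\Psi-\ep^2\nu_k+\ep^2v,\qquad\Psi=\xi+w.
\]

The function $\sigma$ has bounded derivatives and vanishes to second order at $0$. Hence $\zeta_i\zeta_j\sigma(\zeta)^{-1}(1+|\zeta|^2)^{-N-1}$ is an $L^{2N}$ multiplier, by Mikhlin's theorem. Applying its rescaling to $(1-\ep^2\Delta)^{N+1}V$ and to the gradient of this function, we get
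\[
\|D^2w\|_{L^{2N}}+\ep\|D^3w\|_{L^{2N}}\le C_\eta\|v^*\|_{L^{2N}}\le C_\eta r^{1/2}.
\]
Morrey's inequality, used on cubes of side $\ep$ and on $B_{2r}$, gives
\begin{equation}\label{west}
\|D^2w\|_*\le C_\eta,\qquad|\nabla w|\le C_\eta r\ \text{ in }B_{2r}.
\end{equation}
Put $W=1+v^*+(D^2w)^*$. By \eqref{norm}, $\ep\sup W\to0$. For small $r$ we have $|\nabla\Psi|\ge c$ in $B_{2r}$, and there $e=\nabla\Psi/|\nabla\Psi|$ satisfies
\begin{equation}\label{eest}
|e-e_0|\le C_\eta r,\qquad\ep|\nabla e|\le C\ep W=o(1).
\end{equation}

\emph{Step 2: a fixed point.} We apply Lemma \ref{cons} to $\Psi^1=\Psi-\ep^2\nu_k$, with $q=\nabla\Psi(x)$ and $\Lambda\le CW(x)$. In the part of $Q$ that comes from $w$ we replace $e$ by $e_0$, and in the other terms we replace $\nabla\Psi$ by $\nabla\xi$. By \eqref{west} and \eqref{eest},
\[
\LL\Psi^1=\F_k\xi+L_0w+\nu_k-\eff+E,\qquad|E|\le(C_\eta r+o(1))W\quad\text{in }\X\cap B_r.
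\]
Let $\tilde v=\ep^{-2}\big(S(\Psi^1+\ep^2v)-S\Psi^1\big)$, so that $|\tilde v(x)|\le\max_{\Nb(x)}|v|$. Since $\LL\xi_k=\LL\Psi^1+\alpha\tilde v+\beta Av-v$, the desired equation is
\begin{equation}\label{fix}
v=\alpha\tilde v+G+\mathcal E\ \text{ in }\X\cap B_r,\qquad\mathcal E:=E+\beta(Av-V).
\end{equation}
By \eqref{norm}--\eqref{west}, $\|\mathcal E\|_*\le C\eta$ for $r<r_0(\eta)$ and large $k$. The right side of \eqref{fix} depends continuously on $v$, and its norm is at most $\kappa R+C_0+C\eta\le R$ for small $\eta$. Brouwer's theorem gives a solution $v\in\mathcal K$, which we fix. Since $\ep^2\max|v-\nu_k|\to0$, it remains to prove that $\limsup_k\sup_{B_r}|w|\le C\eta r^2$.

\emph{Step 3: optimal moves preserve the weak limit.} Let $x\in\X\cap B_r$, and let $y$ and $y'$ maximize $\Psi^1$ and $\Psi^1+\ep^2v$ over $\Nb(x)$. The difference of the two maxima lies between $\ep^2v(y)$ and $\ep^2v(y')$. Both points satisfy \eqref{loc} with $K\le Cv^*(x)$. The minima behave in the same way. Therefore
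\[
\tilde v=Pv,\qquad P=\tfrac12(P_++P_-),
\]
where $P_\pm(x,\cdot)$ is a probability measure on the vertices of $\Nb(x)$ within distance $C\ell\sqrt{W(x)}$ of
\[
\Phi_\pm(x)=x\pm\ep e(x).
\]
We set $P(x,\cdot)=0$ for $x\notin B_r$. Let $\bar G=(\F\xi+h-f-\eff)\mathbf 1_{B_r}$. We claim that, for each fixed $j\ge0$,
\begin{equation}\label{weak}
(P^jG)\,\mathfrak m_k\rightharpoonup\bar G\,dx .
\end{equation}
Since $|P^jG|\le C$, it suffices to prove this on compact subsets of $B_r$.

Let $\omega_K(x)$ be the oscillation of $G$ on $\X\cap B_{K\ell}(x)$. By \eqref{osc} and $\ell|\nabla b_k|\to0$, we have $\omega_1\to0$ in $L^1_{\rm loc}(B_r)$. For $K\ge1$, \eqref{equi} shows that any two vertices in $B_{K\ell}(x)$ are joined by a chain of at most $CK$ vertices in $B_{(K+1)\ell}(x)$, with steps shorter than $\ell/2$. The change of $G$ in a step starting from $a$ is at most $\inf_{B_{\ell/2}(a)}\omega_1$. Hence
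\[
\omega_K(x)\le C_K\fint_{B_{(K+2)\ell}(x)}\omega_1,
\]
and $\omega_K\to0$ in $L^1_{\rm loc}(B_r)$ for every $K$.

Let $\Phi$ range over the $2^j$ compositions of $j$ maps $\Phi_\pm$. By \eqref{eest}, each $\Phi$ is injective and tends to the identity in $C^1(B_r)$. A change of variables gives, locally in $B_r$,
\begin{equation}\label{cov}
\omega_K\circ\Phi\to0\ \text{ in }L^1,\qquad G\circ T_k\circ\Phi\rightharpoonup\bar G .
\end{equation}
Tile $\R^N$ by cubes of side $\ell$. Let $x$ be a point with $W(x)\le K$, and let $y$ be a vertex in the same cube. The maps $\Phi_\pm$ are $2$-Lipschitz, and $W$ changes by a factor at most $\mathrm e^\gamma$ in one step. So a path of $j$ steps from $y$ that follows the kernels $P_\pm$ ends within $C_j\sqrt K\,\ell$ of the corresponding point $\Phi(x)$. With $K'=1+C_j\sqrt K$ this gives
\[
\Big|P^jG(y)-2^{-j}\sum_\Phi G(T_k\Phi(x))\Big|\le\max_\Phi\omega_{K'}(\Phi(x)).
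\]
Where $W(x)>K$, the left side is at most $C$, and $|B_r\cap\{W>K\}|\le C_\eta r^NK^{-2N}$. Each cube has $\mathfrak m_k$-measure $(1+o(1))\ell^N$. We average over $x$ and $y$ in each cube, use \eqref{cov}, and let first $k$ and then $K$ tend to infinity. This proves \eqref{weak}.

\emph{Step 4: the size of $w$.} By \eqref{norm}, $\alpha P$ has norm at most $\kappa$ with respect to $\|\cdot\|_*$. Choose $J$ with $\kappa^J\le\eta$. Iterating \eqref{fix} gives
\[
\Big\|v-\sum_{j<J}\alpha^jP^jG\Big\|_*\le C\eta .
\]
The map $v\mapsto V$ is linear, and the constant in $|V|\le Cv^*$ does not depend on $\eta$. By \eqref{weak} and \eqref{close}, every weak limit $\bar V$ of $V$ in $L^{2N}$ therefore satisfies $\|\bar V\|_{L^{2N}}\le C\eta r^{1/2}$.

Every subsequence has a further subsequence along which $V\rightharpoonup\bar V$ and $w\to\bar w$ in $C^1_{\rm loc}(\R^N)$, with $D^2\bar w\in L^{2N}(\R^N)$. Moving $L_0$ onto test functions, we find
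\[
\Delta\bar w+(p-2)\partial_{e_0}^2\bar w=-2(N+p)\beta\bar V .
\]
The Calder\'on--Zygmund inequality yields $\|D^2\bar w\|_{L^{2N}}\le C\eta r^{1/2}$. As $\bar w(0)=0$ and $\nabla\bar w(0)=0$, Morrey's inequality gives $|\bar w|\le C\eta r^2$ in $B_r$.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{secproof}
Three assertions have to be established, one in each subsection.

\noindent\textbf{(R.1)} Problem \eqref{dpp} is uniquely solvable, and its solutions are precompact.

\noindent\textbf{(R.2)} Under \eqref{osc}, every limit solves \eqref{model}.

\noindent\textbf{(R.3)} The scale $\ep^{3/2}$ cannot be reduced.

The operator $\LL$ is odd, positively homogeneous, and unchanged when a constant is added to its argument. In particular, it suffices to treat touching from above.

\subsection{Convergence}
Put $As=s$ on $\Oo$, so that $A$ is the transition operator of the random walk stopped on $\Oo$. Write $Ms(x)=\max_{\Nb(x)}s$ for $x\in\X$.

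\begin{lemma}\label{walk}
Let $s\ge0$ on $\X$ and $x\in\X$. If $\dist(x,\partial\Omega)>3\ep$, then $As(y)\le HA^3s(x)$ for all $y\in\Nb(x)$. Otherwise there is $z\in\Oo\cap B_{3\ep}(x)$ with $s(z)\le HA^3s(x)$.
\end{lemma}
\begin{proof}
By \eqref{equi}, the walk moves from $a\in\I$ into a given ball of radius $\ep/12$ contained in $B_\ep(a)$ with probability at least $\frac1212^{-N}=H^{-1/3}$.

In the first case let $z\in\Nb(y)$, and consider paths through the balls of radius $\ep/12$ around the two trisection points of $[x,z]$. They show that the walk goes from $x$ to $z$ in three steps with probability at least $H^{-2/3}/(2\card\Nb(y))$. We multiply by $s(z)$ and sum over $z$.

In the second case we may assume $x\in\I$. Let $x'$ be the point at distance $\ep/2$ from $\partial\Omega$ on a shortest segment from $x$ to $\partial\Omega$. Using the balls around the trisection points of $[x,x']$ and around $x'$, we see that the walk is stopped within three steps with probability at least $1/H$.
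\end{proof}

The next lemma is our substitute for monotonicity.

\begin{lemma}\label{mono}
Let $s=\varphi-u\ge0$ on $\X$, with $s(\hat x)=0$ at some $\hat x\in\I$. Put $\psi(x)=2^{|x-\hat x|/\ep}$ and
\[
\Theta=\max\bigg\{\max_{\I}\frac{|\LL u-\LL\varphi|}{\psi},\ \max_{z\in\Oo,\ y\in\X\cap B_{4\ep}(z)}\frac{s(y)-3s(z)}{\ep^2\psi(z)}\bigg\}.
\]
Then
\begin{equation}\label{touch}
\LL u(\hat x)-\LL\varphi(\hat x)\le\Theta/8 .
\end{equation}
If $|\alpha|\le\alpha_N$, we also have
\begin{equation}\label{harn}
Ms\le50H(s+\ep^2\Theta\psi)\quad\text{on }\X.
\end{equation}
\end{lemma}
\begin{proof}
On $\I$,
\begin{equation}\label{diff}
\ep^2(\LL\varphi-\LL u)=\alpha\tilde s+\beta As-s,\qquad0\le\tilde s:=S\varphi-Su\le Ms .
\end{equation}
This proves \eqref{touch} when $\alpha\ge0$. Now let $|\alpha|\le\alpha_N$ and $c=\ep^2\Theta$. Since $\beta=1-\alpha$ and $|\tilde s-As|\le Ms$, we have $|As-s|\le|\alpha|Ms+c\psi$ on $\X$. Set
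\[
t=\max_\X\frac{Ms-24Hs}{\psi}\ge0,\qquad\tau=|\alpha|t+c .
\]
As $24H|\alpha|\le\frac12$, we obtain $|As-s|\le s/2+\tau\psi$. Hence $As\le2s+\tau\psi$ and $s\le2As+2\tau\psi$. Iterating the first inequality and using $A\psi\le2\psi$ gives
\[
A^3s\le8s+12\tau\psi .
\]
If $\dist(x,\partial\Omega)>3\ep$, the second inequality and Lemma \ref{walk} give
\[
Ms(x)\le2HA^3s(x)+4\tau\psi(x).
\]
Otherwise, with $z$ from Lemma \ref{walk},
\[
Ms(x)\le3s(z)+c\psi(z)\le3HA^3s(x)+8c\psi(x).
\]
In both cases $Ms\le24Hs+44H\tau\psi$, that is, $t\le44H(|\alpha|t+c)$. Since $44H|\alpha|\le0.11$, we get $t\le50Hc$, which proves \eqref{harn}. Finally, \eqref{diff} gives $\ep^2(\LL u-\LL\varphi)(\hat x)\le|\alpha|Ms(\hat x)\le50H|\alpha|c\le c/8$.
\end{proof}

We will use the following observation repeatedly. If $|u|+|\varphi|\le\ep^{-1}$, then the vertices at a fixed distance $\rho>0$ or more from $\hat x$ contribute at most $C\ep^{-3}2^{-\rho/\ep}=o(1)$ to $\Theta$.

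\begin{lemma}\label{exist}
Problem \eqref{dpp} has exactly one solution, for arbitrary data.
\end{lemma}
\begin{proof}
Suppose that $u,u'$ are solutions with $m=\max(u-u')=\max|u-u'|>0$, and let $\varphi=u'+m$. Then $0\le s\le2m$ on $\X$ and $s=m$ on $\Oo$, so $\Theta=0$. By \eqref{harn} if $\alpha<0$, and by \eqref{diff} otherwise, $s$ vanishes at all neighbors of its zeros. By \eqref{equi}, each vertex of $\I$ has a neighbor that is closer to $\partial\Omega$ by at least $\ep/4$. So $s$ has a zero in $\Oo$, a contradiction.

Thus the continuous map $\Pi_g:\R^\I\to\R^\I$, $u\mapsto\LL u$, with $u=g$ on $\Oo$, is injective. By invariance of domain its image is open. The map $\Pi_0$ is positively homogeneous and vanishes only at $0$, and $\Pi_g-\Pi_0$ is bounded. Hence $\Pi_g$ is proper, its image is closed, and it is onto.
\end{proof}

\begin{lemma}\label{stab}
Let $B>0$, $|\varphi-u^0|\le B$ on $\X$ and $|u-u^0|\le B$ on $\Oo$. Suppose that $h=\LL u-\LL\varphi$ satisfies
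\begin{equation}\label{slow}
0<h(x)\le4\cdot2^{|x-y|/\ep}h(y)\qquad(x,y\in\I).
\end{equation}
If $m=\max(u-u^0)=\max|u-u^0|$, then $m\le11B$.
\end{lemma}
\begin{proof}
Let $b=\max(u-\varphi)\in[m-B,m+B]$ be attained at $\hat x$, and put $s=\varphi+b-u$. Then $s\le2m+2B$ on $\X$ and $s\ge m-3B$ on $\Oo$. If $m>11B$, it follows that $\hat x\in\I$ and $\Theta\le4h(\hat x)$. This contradicts \eqref{touch}.
\end{proof}

\begin{lemma}\label{bd}
The functions $u_k$ are uniformly bounded. Moreover, $u_k(x)\to g(x_0)$ as $k\to\infty$ and $\X_k\ni x\to x_0\in\partial\Omega$.
\end{lemma}
\begin{proof}
For $x_0\in\partial\Omega$ choose a ball with $\overline B_R(z_0)\cap\overline\Omega=\{x_0\}$, and set
\[
\varphi_0(x)=\mathrm e^{-\lambda R}-\mathrm e^{-\lambda|x-z_0|}.
\]
This function vanishes at $x_0$ and is positive elsewhere in $\overline\Omega$. By Lemma \ref{cons},
\[
-\LL\varphi_0=\frac{(p-1)\lambda^2}{2(N+p)}\,\mathrm e^{-\lambda|x-z_0|}\big(1+O(1/\lambda)+o(1)\big).
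\]
Fix a large $\lambda$. Since $\LL u_k$ is bounded, the functions $\LL(\pm u_k)-\LL(\Lambda\varphi_0)$ satisfy \eqref{slow} for all large $\Lambda$ and $k$. Lemma \ref{stab} with $u^0=0$ now gives $|u_k|\le C_2$.

Let $\overline u(x)$ and $\underline u(x)$ be the upper and lower limits of $u_k(y)$ as $k\to\infty$ and $\X_k\ni y\to x$. Suppose that
\[
m=\max_{\partial\Omega}\max\{\overline u-g,\ g-\underline u\}>0 .
\]
By symmetry we may assume $m=\overline u(x_0)-g(x_0)$. Choose $\rho>0$ such that, for large $k$,
\[
|u_k-g(x_0)|\le1.1m,\qquad|g-g(x_0)|\le0.1m\qquad\text{on }\X\cap B_\rho(x_0).
\]
Take $\Lambda$ so large that also $\Lambda\varphi_0>2C_2+1$ in $\overline\Omega\setminus B_{\rho/2}(x_0)$. Along a subsequence, $b=\max(u_k-\Lambda\varphi_0)$ is attained at some $\hat x\in B_{\rho/2}(x_0)$, and $0.9m\le b-g(x_0)\le1.1m$. The function $s=b+\Lambda\varphi_0-u_k$ satisfies
\[
s\le\Lambda\varphi_0+2.2m\ \text{ on }\X\cap B_\rho(x_0),\qquad s\ge\Lambda\varphi_0+0.8m\ \text{ on }\Oo\cap B_\rho(x_0).
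\]
So $\hat x\in\I$, and $s(y)\le3s(z)$ whenever $z\in\Oo\cap B_{\rho/4}(\hat x)$ and $|y-z|<4\ep$. With $h=\LL u_k-\LL(\Lambda\varphi_0)\ge c>0$ we obtain $\Theta\le4h(\hat x)+o(1)$, contradicting \eqref{touch}.
\end{proof}

\begin{lemma}\label{ac}
For every $\eta>0$ there is $L$ such that, for all large $k$,
\[
u_k(x)-u_k(y)\le\eta+L|x-y|^{1/2}\qquad(x,y\in\X_k).
\]
\end{lemma}
\begin{proof}
If not, then along a subsequence there are $L_k\to\infty$ with $L_k\ep_k^{1/2}\to0$ and
\[
m_k=\max_{x,y\in\X_k}\big(u_k(x)-u_k(y)-L_k|x-y|^{1/2}\big)>\eta .
\]
Let $(x_k,y_k)$ be a maximum point and $r=|x_k-y_k|>0$. By Lemma \ref{bd}, $r\to0$ and $x_k$ stays away from $\partial\Omega$. After passing to a subsequence, one of two cases occurs.

\emph{Case 1: $r/\ep$ is bounded.} Put $\varphi(x)=u_k(y_k)+m_k+L_k|x-y_k|^{1/2}$ and $s=\varphi-u_k\ge0$. Then $s(x_k)=0$, $s(y_k)=m_k$, and the oscillation of $\varphi$ on each $\Nb(x)$ is $o(1)$. We claim that $Ms\le Cs+o(1)$ within distance $O(\ep)$ of $x_k$. If $|\alpha|\le\alpha_N$, this is \eqref{harn}, because $\ep^2\Theta\to0$. If $\alpha>\alpha_N$, it follows from the equation, which gives
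\[
u_k(x)\le\varphi(x)-\tfrac\alpha2Ms(x)+o(1).
\]
A chain of boundedly many neighbors joins $x_k$ to $y_k$. Hence $m_k\to0$, a contradiction.

\emph{Case 2: $r/\ep\to\infty$.} Put $a=L_kr^{1/2}$, and assume $e_k=(x_k-y_k)/r\to e$. On the rescaled clouds define
\[
U_k(\zeta)=\frac{u_k(x_k+r\zeta)-u_k(x_k)}a,\qquad V_k(\zeta)=\frac{u_k(y_k+r\zeta)-u_k(y_k)}a,
\]
and set $U_k=-\infty$, $V_k=+\infty$ elsewhere. By maximality,
\[
U_k(\zeta)-V_k(\zeta')\le|e_k+\zeta-\zeta'|^{1/2}-1 .
\]
In particular $U_k\le|\zeta|^{1/2}$ and $-V_k\le|\zeta|^{1/2}$. Every sequence of extended real functions on $\R^N$ has a $\Gamma$-convergent subsequence \cite[Theorem 8.5]{DM}. So we may assume that $-U_k$ and $V_k$ $\Gamma$-converge to lower semicontinuous functions $-U$ and $V$. Then $U(0)=V(0)=0$ and
\begin{equation}\label{double}
U(\zeta)-V(\zeta')\le|e+\zeta-\zeta'|^{1/2}-1 .
\end{equation}

Let $\xi$ be a quadratic polynomial such that $U-\xi$ has a finite strict local maximum at $\zeta_0$, with $\nabla\xi(\zeta_0)\ne0$. We claim that $\Delta_p^{\mathrm N}\xi(\zeta_0)\ge0$. Otherwise
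\[
c\le-\frac{\Delta_p^{\mathrm N}\xi}{2(N+p)}\le2c
\]
on a small ball $\overline B_\rho(\zeta_0)$, for some $c>0$. The maxima $t_k$ of $U_k-\xi$ over this ball are bounded and are attained at points $\zeta_k\to\zeta_0$. The function
\[
\varphi(x_k+r\zeta)=u_k(x_k)+a\cdot\begin{cases}\xi(\zeta)+t_k,&|\zeta-\zeta_0|\le\rho,\\|\zeta|^{1/2},&|\zeta-\zeta_0|>\rho,\end{cases}
\]
touches $u_k$ from above at $\hat x=x_k+r\zeta_k$. Note that $ar^{-2}\to\infty$. Lemma \ref{cons}, with $|q|$ comparable to $a/r$ and $\Lambda\le Car^{-2}$, gives
\[
c-o(1)\le\frac{r^2}a(\LL u_k-\LL\varphi)\le2c+o(1)\quad\text{in }\X\cap B_{\rho r/2}(\hat x).
\]
At the other vertices of $\I$ we have $|\LL\varphi|\le Ca\ep^{-2}(1+|x-\hat x|/r)$. As $r/\ep\to\infty$, they contribute $o(ar^{-2})$ to $\Theta$, while $\Oo$ contributes $o(1)$. This contradicts \eqref{touch} and proves the claim. Similarly, $V$ is a supersolution for test functions with nonzero gradient.

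We apply the theorem on sums \cite[Theorem 3.2]{CIL} to \eqref{double} at the origin. Infinite values cause no difficulty, since $U,V$ may be replaced near $0$ by $\max\{U,-1\}$ and $\min\{V,1\}$. For each $\delta>0$ we obtain $(e/2,X)\in\overline J^{2,+}U(0)$ and $(e/2,Y)\in\overline J^{2,-}V(0)$ with
\[
X\zeta\cdot\zeta-Y\zeta'\cdot\zeta'\le Z(\zeta-\zeta')\cdot(\zeta-\zeta')+\delta(|\zeta|^2+|\zeta'|^2).
\]
Here $Z$ is the Hessian of $|\cdot|^{1/2}$ at $e$, so $Ze\cdot e=-1/4$. Taking $\zeta=\zeta'\perp e$, and then $\zeta=-\zeta'=e$, we find
\[
0\le\operatorname{tr}(X-Y)+(p-2)(X-Y)e\cdot e\le2(N-1)\delta+(p-1)(2\delta-1).
\]
This is false for small $\delta$.
\end{proof}

By \eqref{equi} and compactness, $T_k$ tends to the identity uniformly on $\overline\Omega$. The functions $u_k\circ T_k$ are therefore uniformly bounded and asymptotically equicontinuous. By the variant of the Arzel\`a--Ascoli theorem in \cite[Lemma 4.2]{MPR12}, such a sequence has a subsequence converging uniformly to a continuous function. Lemma \ref{bd} identifies the boundary values, and (a) is proved.

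\subsection{Viscosity solution}
Both $f$ and $\nabla\phi$ are only measurable, so we state the viscosity inequalities with approximate limits. Recall that $\operatorname{ap}\limsup_{x\to x_0}F<0$ means that, for some $c>0$, $F\le-c$ outside a set of Lebesgue density zero at $x_0$.

\begin{definition}\label{visc}
Let $F\in L^\infty(\Omega)$. A function $u\in C(\Omega)$ is a viscosity subsolution of $\F u=F$ if
\[
\operatorname{ap}\limsup_{x\to x_0}\,(\F\xi-F)\ge0
\]
whenever $x_0\in\Omega$, $\xi\in C^2$, $\nabla\xi(x_0)\ne0$ and $u-\xi$ has a local maximum at $x_0$. It is a supersolution if $-u$ is a subsolution with right side $-F$. It is a solution if it has both properties.
\end{definition}

At common Lebesgue points of $F$ and $\nabla\phi$ the condition reads $\F\xi(x_0)\ge F(x_0)$. For continuous $F$ and $\nabla\phi$ we thus recover the notion used in \cite{HL}.

\begin{proof}[Proof of Theorem \ref{main}(b)]
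By symmetry, it is enough to show that $u$ is a subsolution. Suppose that the condition fails for some $\xi$ at $x_0$. We replace $\xi$ by its second order Taylor polynomial plus $2\delta|x-x_0|^2$, with $\delta>0$ small. Near $x_0$ we then have
\[
(u-\xi)(x)\le(u-\xi)(x_0)-\delta|x-x_0|^2,\qquad|f+\eff-\F\xi|\le C_1,
\]
and $f+\eff-\F\xi\ge c>0$ outside a set of density zero at $x_0$.

Choose a small $\eta$ with $C\eta<\delta/10$, where $C$ is the constant of Lemma \ref{corr}. For small $r$, the function $\max\{f+\eff-\F\xi,c\}$ can be approximated by a continuous $h$ with $c\le h\le C_1$ that satisfies \eqref{close}. Let $\xi_k$ be given by Lemma \ref{corr}. For large $k$, the maximum $b$ of $u_k-\xi_k$ over $\X\cap B_r(x_0)$ is attained at some $\hat x\in B_{r/2}(x_0)$.

Put $\varphi=\xi_k+b$ in $B_r(x_0)$ and $\varphi=\max u_k$ elsewhere. Then $\varphi$ touches $u_k$ from above at $\hat x$, and $\LL u_k-\LL\varphi=h$ in $\X\cap B_{r/4}(\hat x)$. Since $h$ is uniformly continuous, $\Theta\le h(\hat x)+o(1)$. As $h\ge c$, this contradicts \eqref{touch}.
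\end{proof}

\begin{remark}
Suppose that $\nu_k\equiv0$ and that $f_k\circ T_k$ converges uniformly to a continuous $f$, as in \cite{HL}. Then the usual condition at critical points also holds: if $u-\xi$ has a local maximum at $x_0$, $\nabla\xi(x_0)=0$ and $D^2\xi(x_0)=0$, then $f(x_0)\le0$.

Indeed, $u-\delta|x-x_0|^2$ has a strict local maximum at $x_0$ for every $\delta>0$. On each $\Nb(x)$ the function $|\cdot-x_0|^2$ is affine up to $O(\ep^2)$, so $\big|\LL|\cdot-x_0|^2\big|\le C$ by Lemma \ref{cons}. Suppose that $f(x_0)>0$ and take $\delta$ small. Then $\LL u_k-\LL(\delta|\cdot-x_0|^2)$ lies between $f(x_0)/2$ and $2f(x_0)$ near $x_0$, and \eqref{touch} is contradicted as above.
\end{remark}

When the limit problem has only one solution, no subsequence is needed. The following is an example.

\begin{corollary}
Let $p>p_N$, let $\phi$ be constant, and assume \eqref{sampling}, \eqref{osc} and $f_k\circ T_k\rightharpoonup-\eff$. Then, with probability $1$, the whole sequence $u_k\circ T_k$ converges uniformly to the $p$-harmonic function with boundary values $g$.
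\end{corollary}
\begin{proof}
By \cite{JLM}, continuous viscosity solutions of the $p$-Laplace equation, tested with nonvanishing gradients, are weak solutions. They are therefore determined by their boundary values.
\end{proof}

\subsection{Sharpness}
\begin{proof}[Proof of Theorem \ref{main}(c)]
Let $\phi$ be constant, $\nu_k\equiv0$ and $g(x)=x_1$. Take a smooth $1$-periodic function $F_0$ with mean zero and $\max F_0+\min F_0=2$, and put $F=F_0-\alpha$. Its mean is $\bar F=-\alpha\ne0$, whereas
\begin{equation}\label{zero}
\beta\bar F+\tfrac\alpha2(\max F+\min F)=-\alpha\beta+\alpha(1-\alpha)=0 .
\end{equation}
Choose $\tau_k\to0$ so slowly that $\lambda_k=\tau_k\ell$ satisfies $r_k/\lambda_k\to0$, and that $\tau_k^N\ep^{(3N+1)/2}/\vartheta\to\infty$. Define
\[
f_k(x)=F(x_2/\lambda_k).
\]
The oscillation of $f_k$ on balls of radius $r_k$ tends to zero uniformly. For each fixed $\tau>0$, \eqref{equi} applies to cubes of side $\tau\lambda_k$. Hence $f_k\circ T_k\rightharpoonup-\alpha$ and $Af_k=\bar F+o(1)$.

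Consider the caps in the directions $\pm(1,0,\dots,0)$. Each contains an axis-parallel box as in Section 2.2, and this box spans a full period of $f_k$ when $k$ is large. The cap therefore contains two boxes of volume at least $c(\tau)\tau_k\ep^{(3N+1)/2}\gg\vartheta$, on which $f_k<\min F+\tau$ and $f_k>\max F-\tau$, respectively. Both boxes contain vertices.

Thus \eqref{mean} and \eqref{cap} hold in these two directions, with $f_k,\bar F,\min F,\max F$ in place of $\nu_k,\bar\nu,\nu_-,\nu_+$. Apart from $\nu_-\le\nu_k\le\nu_+$, the proof of Lemma \ref{cons} uses nothing else about the noise. Let $\Omega\subset B_R$, $0<\eta<1/(4R)$ and
\[
\varphi=x_1+\eta(R^2-x_1^2)-\ep^2f_k .
\]
By that proof and \eqref{zero},
\[
\LL u_k-\LL\varphi=\eta\,\frac{p-1}{N+p}+o(1)\quad\text{in }\I.
\]
So \eqref{slow} holds for large $k$. The same is true with $-u_k,-x_1,-f_k$ in place of $u_k,x_1,f_k$. Lemma \ref{stab}, with $u^0=\pm x_1$ and $B=2\eta R^2$, gives $\max|u_k-x_1|\le22\eta R^2$ for large $k$. Hence $u_k\circ T_k\to x_1$ uniformly. But $\F x_1=0$, while the weak limit of the sources is $-\alpha\ne0$.
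\end{proof}

\end{document}
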